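\documentclass[aps,prl,twocolumn]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}[1]{\par\medskip\noindent\textit{#1}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Hiding exact solutions in random satisfiability problems with
long clauses:\\ A reduction from noisy parity equations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A generator that hides a solution in a random formula is useful only
if solutions are hard to find again. We prove this by reduction for a
family of generators with independent clauses and fixed clause
probabilities. The assumption is that $N^d$ random sparse parity
equations in $N$ unknowns, with $d>1$ and inverse-polynomial noise,
are pseudorandom (sparse LPN). For a sufficiently large constant
clause length $K$, we convert noisy three-variable equations into
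proportionally many clauses that the secret satisfies without
exception. The target can be any strictly positive mixture of parity
rules on $3,\dots,K$ literals. The same method converts noisy
equations into noiseless outputs of Goldreich's function with an
explicit predicate. The assumption therefore yields a pseudorandom
generator of constant locality and polynomial stretch. The case $K=3$
is not covered.
\end{abstract}

\maketitle

Testing a search algorithm and protecting a password call for the same
object: a problem that is easy to produce together with its solution,
and hard to solve for anyone else. Random satisfiability offers a very
simple candidate. One picks an assignment and then draws independent
clauses that it satisfies, with probabilities tuned so that the
formula gives no hint of it.

Barthel \textit{et al.}\ \cite{Ba} proposed such a generator for
3-SAT, and suggested it as a source of random one-way functions. They
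also met a basic difficulty. Their most symmetric rule makes an odd
number of literals true in every clause. It defeats local search, but
it is a linear system modulo 2, which Gaussian elimination solves.
Their remedy is to mix in other satisfied clauses, which act as errors
in the linear system.

Noisy linear systems are believed to be hard, so one would like to
conclude that the generator is hard as well. The errors, however, are
of a special kind. They depend on the hidden assignment, since they
must never produce a violated clause. A reduction that starts from
ordinary noisy equations knows neither the assignment nor the places
of the errors, and yet it may not output a single false clause.

In this Letter we overcome this obstacle for long clauses. The main
idea is to decide first which truth pattern a clause should have. We
then choose a small forest of overlapping equations, adapted to that
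pattern, in which a few errors can only lead to other acceptable
patterns. The remaining distortion of the probabilities is cancelled
in advance, and the forest leaves no trace in the output.

The idea also has a consequence for cryptography. With suitable
forests, a few errors leave the value of a nonlinear function
unchanged at \emph{every} input. Noisy equations then give exact
values of this function on uniformly random tuples of secret bits,
which is the candidate one-way function of Goldreich \cite{Go}.

We work with $N$ variables $x_i\in\F$, where $1$ means TRUE. A clause
is a pair $(I,s)$, with $I$ an ordered $K$-tuple of distinct indices
and $s\in\F^K$ a vector of negations. Its \emph{pattern} under $x$ is
$y=x_I+s$, and it is satisfied if $y\ne0$. Random $K$-SAT consists of
$M$ independent uniform clauses.

Our source of hardness has three fixed parameters: an integer $k\ge3$
and rationals $d>1$ and $\gamma>0$. A \emph{noisy system} with secret
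$x$ consists of $L=\lfloor N^d\rfloor$ independent equations
\begin{equation}
b=x_{i_1}+\dots+x_{i_k}+e,\qquad \Pr[e=1]=\eta=N^{-\gamma}.
\end{equation}
The indices form a uniform ordered tuple of distinct elements, and
only they and $b$ are given. In a \emph{random system} the bits $b$
are instead independent and uniform. Hypothesis $H(k,d,\gamma)$ says
that, for uniform $x$, every family of polynomial-size circuits
distinguishes the two with advantage $o(1)$. This is the sparse
learning parity with noise (LPN) assumption, which goes back to
Refs.~\cite{Fe,Al,ABW}. It is conjectured to hold for all $d<k/2$ when
$\gamma$ is small; see Ref.~\cite{DJ}. Our reductions allow $d$
arbitrarily close to $1$ and $\gamma$ arbitrarily close to $0$.

Earlier evidence for hidden-solution generators comes from experiments
and from the cavity method \cite{Ba,KMZ}, and from lower bounds for
statistical query algorithms \cite{FPV}. Quiet planting of several
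solutions is studied in Ref.~\cite{Ah}. Goldreich's function with
suitable predicates is likewise known to resist restricted classes of
attacks \cite{AL}. From sparse LPN, Applebaum, Ishai and Kushilevitz
\cite{AIK} obtained a pseudorandom generator of constant locality and
\emph{linear} stretch. Ragavan, Vafa and Vaikuntanathan \cite{RVV}
reached polynomial stretch for a relaxed object, whose seed is
structured rather than uniform. We know of no earlier reduction from
sparse LPN to a generator with fixed clause probabilities and a unique
solution, or to Goldreich's function with polynomial stretch.

Two of our ingredients have precedents. Daniely \cite{Da} bundles
disjoint parity constraints to suppress their noise. Dao, Ishai, Jain
and Lin \cite{DIJL} use equations passing through a prescribed
variable to prove key-dependent security of sparse LPN.

The generators we consider are defined by rational weights
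$c_1,\dots,c_K\ge0$ of sum one. For each of the $M$ clauses, draw $I$
uniformly. Draw a size $j$ with probability $c_j$, and a uniform set
$U$ of $j$ positions. Draw $y$ uniformly among the patterns with odd
parity on $U$, and put $s=x_I+y$. We call this \emph{model $c$}. It is
always satisfied by $x$, and the probability of a clause depends only
on its number of true literals. For $K=3$, the choice
\begin{equation}
c_1=0,\qquad c_2=1-4p_0,\qquad c_3=4p_0
\end{equation}
is exactly the zero-field family of Ref.~\cite{Ba}.

Call a positive integer \emph{admissible} if it is a sum of terms from
$\{k,\,2k-2,\,3k-4\}$. For $k=3$ these are all integers $j\ge3$.
Below, ``close'' means within total variation distance $O(1/N)$,
uniformly in $x$.

\head{Theorem 1.} \textit{For all $k,d,\gamma$ there is $K_0$ with the
following property. Let $K\ge K_0$, let $c_j>0$ for all admissible
$j\le K$, and let $c_j=0$ otherwise. Then there are a constant $C$ and
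a randomized polynomial-time map from $L$ equations to any prescribed
number $M\le L/C$ of clauses, such that:}

\textit{(i) for a noisy system with secret $x$, the output is close to
model $c$ with hidden solution $x$;}

\textit{(ii) for a random system, the output is close to random
$K$-SAT.}

\head{Theorem 2.} \textit{For all $k,d,\gamma$ there are constants
$K,C$, an explicit balanced predicate $P:\F^K\to\F$, and a randomized
polynomial-time map from $L$ equations to $M=\lfloor L/C\rfloor$ pairs
$(I_\mu,f_\mu)$. The output is close to a list in which the $I_\mu$
are independent uniform $K$-tuples of distinct indices, and:}

\textit{(i) for a noisy system with secret $x$, $f_\mu=P(x_{I_\mu})$
for all $\mu$;}

\textit{(ii) for a random system, the $f_\mu$ are uniform bits,
independent of each other and of the tuples.}

\medskip
Both theorems are unconditional. The hypothesis $H$ enters only when
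we draw their consequences. Throughout the proofs we fix an integer
$t\ge1$ with
\begin{equation}
\gamma(t+1)\ge d+1. \label{eq:t}
\end{equation}
If the equations are used in disjoint groups of bounded size, chosen
without regard to the errors, then with probability $1-O(1/N)$ no
group contains more than $t$ errors.

It helps to see first why the obvious reductions fail. One could turn
each equation into a clause, choosing the negations so that the
equation asserts odd parity. About $2^{1-k}\eta L$ of these clauses
are violated by $x$. One could instead join $t+1$ disjoint equations
in a single clause. Now $x$ is a solution with high probability, but
the probability of a pattern with just one true literal tends to zero.
In model $c$ it is a positive constant, and these are the clauses that
pin down the variables. To produce them safely, the unique true
literal has to occur in many of the equations used.

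We therefore allow overlaps. Let $\mathcal B$ be a family of disjoint
nonempty \emph{blocks} of positions in $\{1,\dots,K\}$, and let
$z(y)\in\F^{\mathcal B}$ list the parities of $y$ on the blocks. A
\emph{plan} is a finite sequence of $k$-element sets of positions,
called \emph{checks}. It may use auxiliary positions beyond $K$, and
it must satisfy two conditions.

(a) Each check meets the union of the earlier checks in at most one
position.

(b) The parity of each block is, identically, a sum of parities of
checks.

With each plan we fix a linear map $\Lambda$ that computes the block
parities from the check parities. It is onto $\F^{\mathcal B}$,
because the blocks are disjoint.

A \emph{protected scheme} consists of blocks $\mathcal B$, a set
$\mathcal U\subseteq\F^{\mathcal B}$, a strictly positive rational
probability vector $\nu$ on $\mathcal U$, a label $F:\mathcal U\to\F$,
and one plan for each $u\in\mathcal U$. We require that the map
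$\Lambda_u$ of this plan satisfies
\begin{equation}
u+\Lambda_u e\in\mathcal U,\qquad F(u+\Lambda_u e)=F(u)
\label{eq:protect}
\end{equation}
for every error vector $e$ on its checks of Hamming weight $|e|\le t$.
None of these data depends on $N$.

A \emph{planted record} of the scheme is a triple $(I,s,f)$ drawn as
follows. The tuple $I$ is uniform. Independently, $z(y)$ has law $\nu$
and $y$ is uniform given $z(y)$. Finally $s=x_I+y$ and $f=F(z(y))$. In
a \emph{null record}, $I$, $s$ and $f$ are independent, $I$ and $s$
are uniform, and $f$ has the law of $F$ under $\nu$.

\head{Lemma.} \textit{Fix a finite mixture of protected schemes with
rational weights. There are a constant $C$ and a randomized
polynomial-time map from $L$ equations to $\lfloor L/C\rfloor$
records. For a noisy system with secret $x$, the output is close to
independent planted records of the mixture. For a random system, it is
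close to independent null records.}

\pf{Proof.} Sort the equations into $N$ lists by their first index.
Suppose for now that every list is infinite. We can then request a
fresh equation with any prescribed first index.

To \emph{embed} a plan, go through its checks in order. If a check
contains a position that already has an index, request an equation
starting with that index. By (a) there is at most one such position.
If there is none, first give one position of the check a uniform
index. Assign the other $k-1$ indices of the equation to the other
positions of the check. At the end, give uniform indices to any
positions outside all checks. If two positions have received the same
index, start again with fresh equations.

An attempt fails with probability $O(1/N)$. The law of its indices is
invariant under permutations of $\{1,\dots,N\}$, and success does not
depend on the right-hand sides. Hence, whatever the plan, the first
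$K$ positions receive a uniform tuple $I$ of distinct indices. Let $b$
be the vector of right-hand sides. For a noisy system, (b) gives
\begin{equation}
\Lambda b=z(x_I)+\Lambda e, \label{eq:read}
\end{equation}
where the entries of $e$ are independent of each other and of the
indices. For a random system, $\Lambda b$ is uniform and independent
of $I$.

Next we correct for the drift caused by the errors. For a given
scheme, put
\begin{equation}
W(u,v)=\Pr\big[\,u+\Lambda_u e=v\ \big|\ |e|\le t\,\big].
\end{equation}
By (\ref{eq:protect}), $W$ is a stochastic matrix on $\mathcal U$ that
preserves $F$. Its size is fixed, and $W=\mathrm{Id}+O(\eta)$. For
large $N$ it is therefore invertible, and
\begin{equation}
\lambda=\nu W^{-1}=\nu+O(\eta)
\end{equation}
has positive entries. They sum to one, since $W^{-1}$ fixes the
all-ones column. As $\lambda W=\nu$ and $W$ preserves $F$, the label
has the same law under $\lambda$ as under $\nu$.

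A record is now made as follows \cite{note1}. Choose a scheme from the
mixture, and draw $u$ from its vector $\lambda$. Embed the plan of
$u$. Draw $s\in\F^K$ uniformly subject to
\begin{equation}
z(s)=u+\Lambda_u b,
\end{equation}
and output $(I,s,F(u))$.

For a noisy system, (\ref{eq:read}) shows that $y=x_I+s$ is uniform
subject to $z(y)=u+\Lambda_u e$. The pair $(u,e)$ is independent of
$I$. Replacing the law of $e$, for each $u$, by its law given
$|e|\le t$ costs $O(\eta^{t+1})$ in total variation. After this
replacement $z(y)$ has law $\lambda W=\nu$, and $F(u)=F(z(y))$. This
is exactly a planted record. By (\ref{eq:t}), the cost summed over all
records is $O(1/N)$.

For a random system, $s$ is uniform given $(u,I)$, so we obtain
exactly a null record. In both cases different records use different
equations and are independent.

It remains to show that the finite lists suffice. They can be coupled
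to be initial segments of the infinite ones. Let $E$ bound the number
of checks in a plan, and take $C=8E^2$. By Chernoff bounds, the
following hold except with probability $Ne^{-\Omega(N^{d-1})}$. Every
list has at least $L/2N$ entries. At most $2L/C$ attempts are made.
Each list is consulted in at most $4EL/(CN)$ attempts, because a new
attempt consults it with conditional probability at most $E/N$. Each
list then receives at most $4E^2L/(CN)=L/2N$ requests, and none runs
out. \done

The task is now purely combinatorial: we must find plans that satisfy
(\ref{eq:protect}). We use two building blocks.

A set $A$ of $a(k-2)+2$ unused positions can be \emph{read directly}.
Cover it with a chain of $a$ checks in which consecutive checks share
one new auxiliary position. The auxiliary positions cancel, so the
checks sum to the parity of $A$. The values $a=1,2,3$ give the sizes
$k$, $2k-2$ and $3k-4$. We call sets of these sizes \emph{pieces}. A
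union of disjoint pieces is read directly by reading each piece.

A set $B$ of $(k-1)|A|$ unused positions can be \emph{linked} to a set
$A$ that has already been read. Use $|A|$ checks, each consisting of a
different position of $A$ and $k-1$ new positions of $B$. Their sum is
the parity of $A\cup B$. Adding the reading of $A$ gives a reading of
$B$.

Both operations respect (a). Write $\Delta_A$ for the error in the
reading of $A$, and $\epsilon_B$ for the sum of the errors on the
checks introduced for $B$, which we call its own checks. Then
\begin{equation}
\Delta_B=\epsilon_B\ \ \text{(direct)},\qquad
\Delta_B=\Delta_A+\epsilon_B\ \ \text{(linked)}.
\label{eq:link}
\end{equation}
An error in $A$ thus spreads to every set linked to it, unless a
further error stops it. We use this spreading to steer errors in
harmless directions.

\pf{Proof of Theorem 1.} A \emph{small} block is a single piece. A
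\emph{large} block consists of $k-1$ pieces of each of the three
sizes. It has $3(k-1)$ pieces and $R=6(k-1)^2$ positions. A large
block can be linked to any piece $A$: link the union of its $k-1$
pieces of size $|A|$, and read its other pieces directly. Equation
(\ref{eq:link}) remains valid.

Call a family of small and large blocks \emph{good} if at least
$n_0=3kt$ of them are large. We claim that for a good family, with
$\mathcal U=\F^{\mathcal B}\setminus\{0\}$ and $F$ constant, every
$u\in\mathcal U$ has a plan satisfying (\ref{eq:protect}).

If $u$ has more than $t$ ones, read all blocks directly. At most $t$
entries change, so the result is nonzero.

Otherwise choose a block $B_0$ with $u_{B_0}=1$, and read its pieces
directly. There are at least $n_0-t\ge3(k-1)t$ large blocks with
$u_B=0$. Link $t$ of them to each piece of $B_0$, using no block
twice, and read all remaining blocks directly. Let $|e|\le t$. If
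every piece $A$ of $B_0$ has $\Delta_A=0$, the entry of $B_0$ stays
$1$. If some piece has $\Delta_A=1$, one error lies on its own checks.
At most $t-1$ errors remain, so one of the $t$ blocks linked to $A$
has $\epsilon_B=0$. By (\ref{eq:link}) its entry changes from $0$ to
$1$. This proves the claim.

We now write model $c$ as a mixture of such schemes. The admissible
numbers include all large multiples of their greatest common divisor.
So there is $J$ such that $j-n_0R$ is admissible for every admissible
$j\ge J$. Put $K_0=J+n_0R$.

For each admissible $j\le K$ there is a good family $\mathcal B_j$ in
which some union $U_j$ of blocks has exactly $j$ positions. If
$j\ge J$, take $n_0$ large blocks and small blocks of total size
$j-n_0R$. If $j<J$, take small blocks of total size $j$ and add $n_0$
large ones.

Let $q_U$ be the uniform law on patterns with odd parity on $U$. Let
$m_j$ count the blocks of size $j$ in all these families together.
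Choose a rational $\theta>0$ with $\theta m_j\le c_j$ for all
admissible $j\le K$, and define
\begin{equation}
\rho_j=(c_j-\theta m_j)\,q_{U_j}
+\theta\sum_{B\in\mathcal B_j}q_B .
\end{equation}
The measure $\rho_j(y)$ depends only on the parities of $y$ on
$\mathcal B_j$. It vanishes if all of them are zero, and it is
positive otherwise. By the claim, after normalization it is the
pattern law of a protected scheme.

In $\sum_j\rho_j$, the laws $q_U$ with $|U|=j$ have total weight
$c_j$. This sum is therefore a probability law, and a uniform
permutation of the positions turns it into the pattern law of model
$c$. Apply the Lemma to this mixture, keep $M$ records, drop their
labels, and permute each clause independently. Planted records become
clauses of model $c$, and null records become uniform clauses. \done

For clauses, only one value of the constraint had to be protected.
Theorem 2 needs a nonconstant function that is protected at every
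input, including inputs where flipping one bit changes its value. The
solution is a memory with an address. An error in the selected cell
will move the address, and a move of the address will fill the newly
selected cell with the old value.

\pf{Proof of Theorem 2.} Here all pieces have size $k$. A \emph{data
block} consists of $(k-1)^2$ pieces, and a \emph{cell} consists of
$2t+1$ data blocks. Put
\begin{equation}
h=t\,(2t+1)(k-1)^2,
\end{equation}
which is $t$ times the number of pieces in a cell. Take $h$
\emph{address blocks} of $k(k-1)$ positions each, and one cell for
each $a\in\F^h$. Let $K$ be the total number of positions. Note that
an address block has the right size to be linked to a piece, and a
data block has the right size to be linked to an address block.

Write a vector of block parities as $u=(a,w)$. Here $a\in\F^h$ is the
address, and $w_{a',r}$ is the entry of the $r$th data block of cell
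$a'$. Define
\begin{equation}
F(a,w)=\mathrm{MAJ}(w_{a,1},\dots,w_{a,2t+1})
\end{equation}
and $P(y)=F(z(y))$. Complementing $w$ complements $F$, so $F$ and $P$
are balanced. Let $\mathcal U=\F^{\mathcal B}$, and let $\nu$ be
uniform.

Fix $u=(a,w)$, and put $f=F(u)$. Its plan has three stages.

(1) Read every piece of cell $a$ directly.

(2) Link $t$ address blocks to each of these pieces, using every
address block once.

(3) For each $a'\ne a$, let $i(a')$ be the first coordinate in which
$a'$ and $a$ differ. Link each data block of cell $a'$ with
$w_{a',r}\ne f$ to address block $i(a')$. Read the other data blocks
of cell $a'$ directly.

Let $|e|\le t$, and write $u+\Lambda_ue=(a',w')$.

Suppose first that $a'=a$. If a piece $A$ of cell $a$ had
$\Delta_A=1$, then by (\ref{eq:link}) each of the $t$ address blocks
linked to it would have $\epsilon_B=1$. That takes $t+1$ errors. So
cell $a$ is unchanged, and $F(a',w')=f$.

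Suppose next that $a'\ne a$. Then address block $i(a')$ has
$\Delta=1$. Let $B$ be the $r$th data block of cell $a'$. If it is
linked, then $w_{a',r}=f+1$ and $\Delta_B=1+\epsilon_B$. If it is read
directly, then $w_{a',r}=f$ and $\Delta_B=\epsilon_B$. In both cases
\begin{equation}
w'_{a',r}=f+\epsilon_B .
\end{equation}
Different blocks have different own checks, so at most $t$ of these
$2t+1$ bits differ from $f$. Again $F(a',w')=f$.

The scheme is thus protected, and the Lemma applies. In a planted
record, $y$ is uniform and independent of $I$. Hence $s$ is uniform
and independent of $I$, and the label is $P(x_I+s)$. In a null record,
$I$, $s$ and the label are independent and uniform.

Keep only the records with $s=0$. In both cases each record is kept
with probability $2^{-K}$, and the kept pairs have the laws (i) and
(ii). At least a fraction $2^{-K-1}$ is kept, except with
exponentially small probability. Enlarging $C$ completes the proof.
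\done

We can now return to the question of hardness.

\head{Corollary 1.} \textit{Assume $H(k,d,\gamma)$. Let $K$, $c$ and
$C$ be as in Theorem 1, and let $2^KN\le M\le L/C$. Then model $c$
with a uniform hidden solution is indistinguishable from random
$K$-SAT, in the sense that polynomial-size circuits have advantage
$o(1)$. Every polynomial-time algorithm finds a satisfying assignment
of it with probability $o(1)$. Every polynomial-time algorithm that
never refutes a satisfiable formula refutes random $K$-SAT with
probability $o(1)$.}

\pf{Proof.} Composing a distinguisher with the map of Theorem 1
changes its advantage by $O(1/N)$. This gives the first statement.
Random $K$-SAT is satisfiable with probability at most
$2^N(1-2^{-K})^M\le(2/e)^N$, while model $c$ always is. A successful
solver or refuter would therefore be a distinguisher. \done

For odd $k$, the hidden solution is unique once $M$ exceeds a large
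constant times $N\ln N$. Indeed, every nonzero pattern has odd parity
on some $k$ positions, so it has probability at least some $q>0$ in
model $c$. An assignment at distance $\ell$ from $x$ violates a clause
exactly when $y$ equals their difference on $I$. This has probability
at least $q\ell/N$. The expected number of other solutions is at most
$\sum_{\ell\ge1}N^\ell e^{-q\ell M/N}$, which is $O(1/N)$ for
$M\ge2q^{-1}N\ln N$. In this range a solver recovers the secret of the
noisy system. Hardness of solving then needs only the search form of
the assumption, of the kind used in Ref.~\cite{ABW}.

The exponent in Corollary 1 matches the known algorithms. Let $r$ be
the least $j$ with $c_j>0$. Feldman, Perkins and Vempala \cite{FPV2}
recover the hidden solution in polynomial time, up to a global flip,
from $O(N^{\max(r,2)/2}\ln N)$ clauses. For our generators $r=k$.
Suppose that, for one $\gamma$, $H(k,d,\gamma)$ holds for all
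$1<d<k/2$. A single $t$, and hence a single $K_0$, serves all these
$d$. The hard phase of each of our generators then ends at
$M=N^{k/2+o(1)}$.

Corollary 1 also connects two assumptions that are usually made
separately. If $H(k,d,\gamma)$ holds for arbitrarily large $d$, with
suitable $k$ and $\gamma$, then for every $D$ there is a $K$ for which
random $K$-SAT with $N^D$ clauses cannot be refuted in polynomial
time. This is the kind of assumption from which Daniely and
Shalev-Shwartz derive hardness of learning \cite{DS}.

\head{Corollary 2.} \textit{Assume $H(k,d,\gamma)$ for some $k\ge3$,
$d>1$ and $\gamma>0$, and let $P$ and $M=\Theta(N^d)$ be as in Theorem
2. For public independent uniform tuples $I_\mu$, Goldreich's function
\begin{equation}
x\mapsto\big(P(x_{I_1}),\dots,P(x_{I_M})\big)
\end{equation}
is a pseudorandom generator with advantage $o(1)$. If the advantage in
$H$ is at most $N^{-a}$ for some fixed $a>0$ and all large $N$, then
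there are ensembles of pseudorandom generators with constant locality,
any prescribed polynomial stretch, and negligible advantage.}

\pf{Proof.} By Theorem 2, the advantage against the generator exceeds
the advantage against the noisy system by at most $O(1/N)$. This gives
the first statement. For the second we use a theorem of Applebaum and
Kachlon \cite{AK}: an ensemble of generators with constant locality,
stretch $N^{d'}$ for some $d'>1$, and inverse-polynomial advantage can
be converted into one with constant locality, any prescribed
polynomial stretch, and negligible advantage. \done

The table collects the status of the search problems for $k=3$. The
entry ``hard'' assumes $H(3,d,\gamma)$. Constant factors in the ranges
are suppressed.

\begin{center}
\begin{tabular}{||l|c|l||}\hline\hline
Model & Range of $M$ & Status\\ \hline\hline
$c_K=1$ & all & easy (linear)\\ \hline
$c_1+c_2>0$ & $\ge N\ln N$ & easy \cite{FPV2}\\ \hline
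Theorem 1 & $N$ to $N^d$ & hard\\ \hline
Theorem 1 & $\ge N^{3/2}\ln N$ & easy \cite{FPV2}\\ \hline
Predicate $P$ & $N^d$ & hard\\ \hline\hline
\end{tabular}
\end{center}

These results have limits. They do not establish the hardness of the
3-SAT generator of Ref.~\cite{Ba}, since three positions leave no room
for the links. Our constants are large: for $k=3$ the proof gives
$K_0=432t+3$, and the locality of $P$ is exponential in $t^2$. The
noise rate must decay as a power of $N$, and the lower bounds are
superpolynomial rather than exponential.

In conclusion, the remedy of Ref.~\cite{Ba} against Gaussian
elimination is sound for long clauses, provided that sparse LPN is
hard. Theorem 1 includes generators arbitrarily close to the pure
parity rule. For them, errors that always respect the hidden solution
protect it at least as well as independent errors of rate
$N^{-\gamma}$. The Lemma reduces the same question for other planted
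constraints to the finite condition (\ref{eq:protect}). It would be
interesting to find the shortest clauses, and the smallest predicate,
for which this condition can be met.

\begin{thebibliography}{99}
\bibitem{note1} The vector $\lambda$ solves a linear system of fixed
size whose entries are rational functions of $\eta$. It can be
computed and sampled to accuracy $2^{-N}$ in polynomial time. The same
holds for the other random choices, and the resulting error is
absorbed in $O(1/N)$.
\end{thebibliography}

\end{document}
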